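# Globally Convergent Biconvex Minimization for Semidefinite Programs Using a Negative Proximal Term

Claude

*Autonomous unpublished manuscript*

***Abstract*— A semidefinite program (SDP) with a smooth convex loss becomes biconvex when its variable is written as $XY^\top$ and the Courant penalty $\frac\gamma2\|X-Y\|^2$ is added. Block descent is known to find stationary points of this problem. We ask how long it takes to solve the SDP, and show that the answer depends sharply on the proximal weight in the block updates. With any fixed weight above $-\gamma/2$, which includes standard and proximal alternating minimization, it can take $\exp(\Omega(n/\log n))$ steps at any width. With the negative weight $-\frac\gamma2(1-\frac1k)$ at step $k$, it comes within $\epsilon$ of the global optimum in $\tilde O(\epsilon^{-2})$ steps. This holds for every smooth convex SDP with a nonempty bounded solution set, once $\gamma$ exceeds the exactness threshold. The method is deterministic and monotone, needs no stepsize or eigenvector computation, and depends on the dimension only logarithmically. It succeeds on all losses from a given start exactly when the two initial factors, stacked, have full row rank. A gradient variant attains the same rate from a random start whose width is polynomial in $1/\epsilon$ and $\log n$.**

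***Index Terms*— Alternating minimization, biconvex optimization, global convergence, matrix factorization, semidefinite programming.**

## I. Introduction

This paper is concerned with the semidefinite program (SDP)

$$\min_{Z\succeq0} f(Z) \tag{1}$$

where $f:\mathbb R^{n\times n}\to\mathbb R$ is convex and smooth. The substitution $Z=XX^\top$ of Burer and Monteiro [2] removes the positive semidefinite (PSD) constraint, at the price of convexity. Hu and Kwok [1] proposed to retain convexity in each of two blocks by solving

$$\min_{X,Y\in\mathbb R^{n\times r}} F(X,Y)\equiv f(XY^\top)+\frac\gamma2\|X-Y\|^2 . \tag{2}$$

They observed that a finite $\gamma$ can force $X=Y$, and reported large speedups on several learning problems. The same splitting now underlies a general-purpose SDP solver [4].

The purpose of (2) is to solve (1), but the analysis in [1] only concerns stationary points. The pair $(0,0)$ is stationary for every loss. More generally, block updates act on the factors by multiplication. A direction that is useless early on is therefore shrunk exponentially, and it may be unavailable when it is needed later.

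In this paper, we show that this difficulty is real, and that a change in one coefficient removes it.

1. If step $k$ uses the *negative* proximal weight $-\frac\gamma2(1-\frac1k)$, alternating minimization converges to the global optimum at the rate $\tilde O(k^{-1/2})$ (Theorem 1). No restricted isometry, strong convexity, strict complementarity, or second derivative is assumed.
2. The guarantee holds from a given start if and only if $\binom{X_0}{Y_0}$ has rank $2n$ (Theorems 1 and 2). In particular, it fails for every start with $X_0=Y_0$. The disagreement between the factors is what prevents their collapse.
3. Every fixed weight above $-\gamma/2$ needs $\exp(\Omega(n/\log n))$ steps on an instance that the new weight solves in polynomially many steps from the same start (Theorem 3).
4. A version that uses only gradients and matrix products has the same rate. From a random start, it needs a width that is only polynomial in $1/\epsilon$ and $\log n$ (Theorem 4).

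Section II discusses earlier work. Section III gives the algorithms and the main results, Section IV applies them to the problems of [1], and Section V concludes. All proofs are in the Appendix.

*Notation:* The Frobenius, spectral, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\operatorname{sym}A=(A+A^\top)/2$, and $[t]_+=\max\{t,0\}$. The number $r$ of columns is called the width. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

## II. Related Work: Block Updates and Saddle Points

We list the iterates of a block method for (2) in the order in which they are computed,

$$W_1=X_0,\quad W_2=Y_0,\quad W_3=X_1,\quad W_4=Y_1,\ \dots$$

Let $f_k(Z)=f(Z)$ for even $k$, and $f_k(Z)=f(Z^\top)$ for odd $k$. Step $k\ge2$ of proximal alternating minimization is

$$W_{k+1}=\arg\min_W\ f_k(WW_k^\top)+\frac\gamma2\|W-W_k\|^2+\frac{\tau_k}2\|W-W_{k-1}\|^2 . \tag{3}$$

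In the framework of Xu and Yin [3], $\tau_k=0$ is the standard scheme, and positive weights bounded away from zero and infinity give the proximal scheme. Their third, prox-linear, scheme is the one used in [1]. Earlier results relevant to global optimality fall into four groups.

1) *Exactness and landscape:* Conditions under which stationary points of (2) have $X=Y$ are refined in [5], [6]. For sufficiently wide factors, second-order stationary points are globally optimal [7], [8]. These results do not bound the running time of a block method.

2) *Avoiding saddle points:* Proximal alternating minimization avoids strict saddles from almost every start [9]. This statement is asymptotic, and gradient descent can need exponential time to pass a chain of saddles [10]. Injected noise gives polynomial bounds if the Hessian is Lipschitz. For example, the bound of [11] is $\tilde O(\epsilon^{-7/2})$ iterations when its curvature tolerance is set to $\epsilon$. Frank–Wolfe methods and their hybrids [12], [13] compute an extreme eigenvector in each iteration instead.

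3) *Conservation laws:* Marcotte, Gribonval, and Peyré [14] identified conservation laws of angular-momentum type for momentum flows on matrix factorizations. The closest work to ours is by Zhang and Peyré [15], who derive global rates for wide factorizations from conserved quantities, and also treat heavy-ball flow. Their objective has no penalty term, and their loss satisfies a Polyak–Łojasiewicz inequality. Neither a PSD constraint nor a nuclear norm is covered.

4) *Momentum:* A negative weight in (3) is a form of overrelaxation, whose local effect on low-rank alternating methods is analyzed in [16]. We also borrow two familiar tools: the link between momentum and Chebyshev polynomials, as used for eigenvector computation in [17], and an energy weighted by $k^2$, as in [18].

To our knowledge, no global rate has been published for an unperturbed block method on (2) with a general convex loss.

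## III. Biconvex Minimization With a Negative Proximal Term

Define the convex function

$$\phi(Z)=f(Z)+\gamma(\|Z\|_*-\operatorname{tr}Z), \tag{4}$$

which equals $f$ on the PSD cone. Let $N(X,Y)=\frac12(\|X\|^2+\|Y\|^2)$. Recall that $N(X,Y)\ge\|XY^\top\|_*$, with equality for the balanced factorization given by a singular value decomposition [19]. Hence

$$F(X,Y)=\phi(XY^\top)+\gamma\big(N(X,Y)-\|XY^\top\|_*\big)\ge\phi(XY^\top). \tag{5}$$

**Assumption 1:** $f$ is convex, and $\|\nabla f(Z)-\nabla f(Z')\|\le L\|Z-Z'\|$ for some $L>0$ and all $Z,Z'$.

**Assumption 2:** The set of minimizers of $\phi$ is nonempty and bounded.

We write $Z^*$ for a minimizer of $\phi$ and $\phi^*$ for its minimum. The next proposition relates these to the SDP. Its threshold on $\gamma$ is the known spectral criterion for factor agreement (see [5]), evaluated at the solution.

**Proposition 1:** Suppose that Assumption 1 holds and $f(Z)=f(Z^\top)$ for all $Z$. Suppose also that (1) has a bounded solution set containing a matrix $Z^*$, and that $2\gamma>\lambda\equiv\lambda_{\max}(\nabla f(Z^*))$. Then the minimizers of $\phi$ are exactly the solutions of (1). Moreover, if $F(X,Y)\le\phi^*+\epsilon$, then $U=(X+Y)/2$ satisfies

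$$f(UU^\top)-f(Z^*)\le2\epsilon+\frac{L\epsilon^2}{(2\gamma-\lambda)^2}.$$

We call $f$ *symmetrized* if $f(Z)=f(\operatorname{sym}Z)$ for all $Z$. All its gradients are then symmetric. Replacing $f$ by $f\circ\operatorname{sym}$ changes neither (1) nor $L$, so every SDP can be put in this form.

Under Assumption 2, the sublevel sets of $\phi$ are compact. We fix a level $c>\phi^*$ and a number

$$R\ \ge\ \max\{\|Z\|_*:\phi(Z)\le c\}+\frac{c-\phi^*}{\gamma}. \tag{6}$$

By (5), $F(X,Y)\le c$ implies $N(X,Y)\le R$, whatever the width. We also set $\kappa=1+LR/\gamma$.

### A. Optimizing (2)

We use (3) with

$$\tau_k=-\frac\gamma2\Big(1-\frac1k\Big). \tag{7}$$

Since $\gamma+\tau_k>\gamma/2$, each subproblem is still strongly convex.

> **Algorithm 1** Block minimization with a negative proximal term.
>
> Initialization: $W_1=X_0$, $W_2=Y_0$, $\gamma>0$.
>
> **for** $k=2,\dots,K$ **do** compute $W_{k+1}$ from (3) and (7).
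>
> **return** the last two factors, and $U=(W_K+W_{K+1})/2$.

Let $Z_k=W_{k+1}W_k^\top$ and $G_k=\nabla f_k(Z_k)$. The objective value after step $k$ is

$$F_k=f_k(Z_k)+\frac\gamma2\|W_{k+1}-W_k\|^2,$$

and $F_1=F(X_0,Y_0)$. With $H_k=G_k$, the optimality condition of (3) reads

$$(k+1)W_{k+1}+(k-1)W_{k-1}=2A_k\,(kW_k),\qquad A_k=I-H_k/\gamma. \tag{8}$$

*Remark 1:* Thus $kW_k$ obeys a Chebyshev recurrence whose transfer matrices have determinant one. As the factors stay bounded, a start of full rank leaves no room for exponentially growing solutions, or for exponentially decaying ones. On the other hand, $\|A_k\|_2\le1$ is the dual feasibility condition for (4). If it is violated while $A_k$ varies slowly, some solution does grow exponentially. Finally, convexity of $f$ makes every change in $A_k$ decrease $F$. These three facts drive the analysis.

### B. Convergence

Let $\sigma$ be the $2n$th largest singular value of $\binom{X_0}{Y_0}\in\mathbb R^{2n\times r}$.

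**Theorem 1:** Suppose that Assumptions 1 and 2 hold, $F(X_0,Y_0)\le c$, and $\sigma>0$. Then the values $F_k$ of Algorithm 1 are nonincreasing, and for every $K\ge1$,

$$F_K-\phi^*\le C\,\gamma R\,d^2\log^2\!\Big(\frac{8K\sqrt R}{\sigma}\Big)\sqrt{\frac\kappa K}. \tag{9}$$

Here $d=1$ if $f$ is symmetrized, and $d=n$ otherwise.

An explicit start with $\sigma=s$ and $F(X_0,Y_0)=f(0)+\gamma ns^2$ is

$$X_0=s\,[\,I\ \ 0\,],\qquad Y_0=s\,[\,0\ \ I\,]. \tag{10}$$

Taking $s=n^{-1/2}$ and $c=f(0)+\gamma$ gives the following.

**Corollary 1:** Let $f$ be symmetrized and satisfy the hypotheses of Proposition 1. From this start, Algorithm 1 finds in $\tilde O(\kappa\gamma^2R^2/\epsilon^2)$ steps a PSD matrix $UU^\top$ whose value is within $2\epsilon+L\epsilon^2/(2\gamma-\lambda)^2$ of the optimum of (1). For given $\gamma$, $L$, and $R$, the dimension enters only through logarithms.

The condition $\sigma>0$ cannot be weakened.

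**Theorem 2:** Let $\gamma>0$, and let $\binom{X_0}{Y_0}$ have rank less than $2n$. There is a loss satisfying Assumptions 1 and 2, with $\min F=\phi^*$, on which Algorithm 1 has $\inf_kF_k>\phi^*$. If $X_0=Y_0$, the loss can be chosen to be symmetrized and to satisfy the hypotheses of Proposition 1.

### C. Setting of the Proximal Weight

We next show that the limit $-\gamma/2$ in (7) is essential. Let $\gamma=1$; other values follow by scaling $f$. With $z_i=Z_{ii}$, put

$$\ell_0=\sum_{i=1}^n z_i-4n,\qquad \ell_j=-j-2nz_j+\sum_{i>j}z_i\quad(1\le j\le n),$$

and define

$$f(Z)=\max\Big\{\sum_{j=0}^np_j\ell_j-\frac14\|p\|^2\ :\ p\ge0,\ \sum_{j=0}^np_j=1\Big\}. \tag{11}$$

**Theorem 3:** The loss (11) is symmetrized and satisfies the hypotheses of Proposition 1 with $L=12n^3$. Let $0<\beta<1$, and run (3) with any weights satisfying $|\tau_k|\le\beta(1+\tau_k)$. Use any width, and any start whose rows have norm at most $(7n)^{-3}$. Then $F_k-\phi^*\ge n-\frac12$ for all

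$$k\le\Big(1+\frac{\log(1/\beta)}{4\log(4n+3)}\Big)^{n-1}.$$

Weights in any compact subset of $(-\frac12,\infty)$ satisfy the hypothesis for some $\beta$. The proximal scheme of [3] therefore needs $\exp(\Omega(n/\log n))$ steps. For the standard scheme, $\beta$ is arbitrary, so the optimum is never approached. In contrast, Theorem 1 applies to (11) from the start (10) with $s=(7n)^{-3}$, $c=0$, and $R=9n$. It gives a number of steps polynomial in $n$ and $1/\epsilon$.

The construction combines two known mechanisms: the stalling of reweighted least squares at a zero coordinate [20], and the growing delays along a chain of saddles [10].

*Remark 2:* A fixed weight $\tau\in(-\gamma,-\gamma/2)$ also fails. Each step then multiplies the stacked factors by a matrix whose determinant has modulus $|\tau/(\gamma+\tau)|^n>1$. The iterates thus diverge whenever $\sigma>0$.

### D. Gradient Steps and Narrow Factors

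In this section, $f$ is symmetrized. For a symmetric matrix $H$, let

$$\mathcal S_k(H)=-\eta_k\big(HW_k+\gamma(W_{k-1}-W_k)\big),\qquad \eta_k=\frac{2k}{(k+1)\gamma}. \tag{12}$$

When $H$ is the current gradient of $f$, this is a block gradient step on $F$. The update $W_{k+1}=W_{k-1}+\mathcal S_k(H_k)$ is equivalent to (8). Algorithm 2 chooses $H_k$ by one correction of the gradient.

> **Algorithm 2** Gradient version.
>
> Initialization: $W_1=X_0$, $W_2=Y_0$.
>
> **for** $k=2,\dots,K$ **do**
>
> $\quad\hat G_k=\nabla f(W_{k-1}\diamond W_k)$;
>
> $\quad H_k=\hat G_k+L\,\big(\mathcal S_k(\hat G_k)\diamond W_k\big)$;
>
> $\quad W_{k+1}=W_{k-1}+\mathcal S_k(H_k)$.

We consider two meanings of $X\diamond Y$. The *full product* is $\operatorname{sym}(XY^\top)$. The *$b$-column product* approximates it by a greedy form of Maurey's method [21]. For columns $x_j$ of $X$ and $y_j$ of $Y$, let

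$$t_0=0,\qquad t_j=8R\,\frac{\operatorname{sym}(x_jy_j^\top)}{\|x_j\|\|y_j\|}\quad(1\le j\le r),$$

with $t_j=0$ if the denominator vanishes. For $l=1,\dots,b$, choose $j_l$ to minimize $\|\sum_{i\le l}(t_{j_i}-\operatorname{sym}(XY^\top))\|$. Then set $X\diamond Y=\frac1b\sum_{i\le b}t_{j_i}$. The selection only requires $r\times r$ Gram matrices.

**Theorem 4:** Let $f$ be symmetrized, let Assumptions 1 and 2 hold, and let $\gamma\ge8LR$.

1. With the full product, Theorem 1 holds for Algorithm 2.
2. Fix $K$, and use the $b$-column product with $b=\lceil256K^{3/2}\rceil$ and $r\ge4bK$. Draw the entries of $X_0$ and $Y_0$ independently from $\mathcal N(0,s^2)$. Outside an event of probability at most $2^{-r}$, the condition $F(X_0,Y_0)\le c-LR^2/\sqrt K$ implies (9), with $d=1$ and with $\sigma$ replaced by $s/(r+1)^2$.

*Remark 3:* These conditions can always be met in the setting of Proposition 1. Fix $c>f(0)$. The right side of (6) does not increase with $\gamma$, so $\gamma\ge8LR$ holds for large $\gamma$. For large $K$, the condition on the start holds with high probability once $nrs^2$ is a small enough constant. Accuracy $\epsilon$ is then reached in $\tilde O(\epsilon^{-2})$ steps at width $\tilde O(\epsilon^{-5})$, and the start is the only source of randomness.

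## IV. Applications

We return to the three problems studied in [1].

### A. Nonparametric Kernel Learning

The loss is a graph Laplacian term plus squared errors on a symmetric set of entries that includes the diagonal. It is smooth and invariant under transposition, and the solution set of (1) is nonempty and bounded. Proposition 1 and Theorem 1 thus apply to every graph and every set of pairwise constraints. With the loss as written, (3) separates into one ridge regression per row, and $d=n$. Symmetrizing couples the rows and gives $d=1$.

### B. Matrix Completion

Let $h$ be smooth, convex, and bounded below, and take $f=h+\gamma\operatorname{tr}$. Rectangular problems can be padded to square ones. Then

$$F(X,Y)=h(XY^\top)+\frac\gamma2(\|X\|^2+\|Y\|^2),\qquad\phi=h+\gamma\|\cdot\|_*,$$

and Assumption 2 holds for every $\gamma>0$. The update of $X$ at step $k$ becomes

$$\arg\min_X\ h(XY^\top)+\frac{\gamma(k+1)}{4k}\Big\|X+\frac{k-1}{k+1}X_{\rm old}\Big\|^2.$$

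This is regularized alternating minimization with the ridge term roughly halved and recentered. By Theorem 1, it solves the nuclear-norm problem at a polynomial rate from every start with $\sigma>0$. No assumption on the sampling pattern is needed.

### C. Metric Learning

The trace-regularized hinge loss is symmetrized and $\rho$-Lipschitz for some $\rho$, but it is not smooth. Its Moreau envelope with $L=\rho^2/\epsilon$ differs from it by at most $\epsilon/2$. For $\gamma\ge\max\{1,\rho\}$, Proposition 1 applies to the envelope, and $R$ stays bounded as $\epsilon\to0$. Since (9) depends on $L$ only through $\sqrt\kappa$, $\tilde O(\epsilon^{-3})$ steps suffice for the nonsmooth problem.

## V. Conclusion

We showed that block minimization on the biconvex formulation of Hu and Kwok solves smooth convex SDPs at a polynomial rate, when its proximal weight tends to $-\gamma/2$ as in (7). We also determined exactly which starts give this guarantee, and showed that the usual weights can be exponentially slower.

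The results have limits. The deterministic guarantee requires width $2n$, and the width in Theorem 4 is larger than the $O(1/\epsilon)$ rank produced by Frank–Wolfe methods. The rate (9) is slower than that of accelerated methods that project onto the PSD cone, and we do not know whether its exponent is tight. Theorem 3 does not cover the prox-linear scheme. We have not studied the algorithms experimentally.

## Appendix A: Proofs

### A. Proof of Proposition 1

The matrix $G^*=\nabla f(Z^*)$ is symmetric. Optimality in (1) gives $G^*\succeq0$ and $\langle G^*,Z^*\rangle=0$. Thus $D(Z)=f(Z)-f(Z^*)-\langle G^*,Z\rangle$ is nonnegative and $L$-smooth.

Let $V=(X-Y)/2$ and $\bar Z=\operatorname{sym}(XY^\top)=UU^\top-VV^\top$. Convexity and invariance under transposition give $f(\bar Z)\le f(XY^\top)$. Therefore

$$F(X,Y)-f(Z^*)\ge D(\bar Z)+\langle G^*,UU^\top\rangle+(2\gamma-\lambda)\|V\|^2, \tag{13}$$

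and all three terms are nonnegative.

Apply (13) to a balanced factorization of an arbitrary $Z$. This shows that $\phi(Z)\ge f(Z^*)$, and that equality forces $V=0$ and hence $Z\succeq0$. Since $\phi=f$ on the PSD cone, the first claim follows.

A nonnegative $L$-smooth function satisfies $\|\nabla D\|^2\le2LD$. Hence

$$D(UU^\top)\le D(\bar Z)+\sqrt{2LD(\bar Z)}\,\|V\|^2+\tfrac L2\|V\|^4\le2D(\bar Z)+L\|V\|^4.$$

As $f(UU^\top)-f(Z^*)=D(UU^\top)+\langle G^*,UU^\top\rangle$, the second claim follows from (13). ∎

### B. Slowly Varying Recurrences

For $A\in\mathbb R^{n\times n}$, let

$$T(A)=\begin{pmatrix}2A&-I\\I&0\end{pmatrix}=\begin{pmatrix}I&2A\\0&I\end{pmatrix}J,\qquad J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$

Then $\det T(A)=1$. If $A$ is symmetric, also $T(A)^\top JT(A)=J$.

**Lemma 1:** Let $w$ be an integer and $2\le M\le w$. Suppose that $\|T(A_j)\cdots T(A_1)\|_2\le e^M/2$ for all $j\le w$. Let $B_i=B$ for odd $i$ and $B_i=B^\top$ for even $i$, and suppose that $\|A_i-B_i\|_2\le\xi$ for all $i\le w$. Then

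$$\|B\|_2\le1+\frac{M^2}{w^2}+4M\xi .$$

*Proof:* We may assume $\|B\|_2=\cosh\theta$ with $\theta>0$. If $\theta<M/w\le1$, then $\cosh\theta-1\le\theta^2$ and we are done. Otherwise, $m=\lceil M/\theta\rceil$ is at most $w$.

Take a singular value decomposition $B=O_1\Sigma O_0^\top$, and set $O_{i+2}=O_i$, so that $B_i=O_i\Sigma O_{i-1}^\top$. Let $E_i=O_i^\top(A_i-B_i)O_{i-1}$, and define

$$Q_{-1}=0,\qquad Q_0=I,\qquad Q_i=2(\Sigma+E_i)Q_{i-1}-Q_{i-2}.$$

Then $O_jQ_jO_0^\top$ is the upper left block of $T(A_j)\cdots T(A_1)$. In particular, $\|Q_m\|_2\le e^M/2$.

Let $\mathcal U_j$ be the Chebyshev polynomials of the second kind. Variation of constants gives

$$Q_j=\mathcal U_j(\Sigma)+2\sum_{i=1}^j\mathcal U_{j-i}(\Sigma)E_iQ_{i-1}. \tag{14}$$

Put $u_j=e^{(j+1)\theta}/(2\sinh\theta)$. The maximum of $|\mathcal U_j|$ on $[0,\cosh\theta]$ is attained at the right endpoint. Hence

$$\|\mathcal U_j(\Sigma)\|_2=u_j\big(1-e^{-2(j+1)\theta}\big),\qquad u_j\ge e^{j\theta},\qquad u_{j-i}u_{i-1}=\frac{u_j}{2\sinh\theta}.$$

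Suppose that $4m\xi\le\sinh\theta$. We claim that $\|Q_j\|_2\le\frac43u_j$ for $0\le j\le m$. Indeed, if this holds for all smaller indices, the second term of (14) has spectral norm at most

$$\frac{4j\xi}{3\sinh\theta}\,u_j\le\frac{u_j}3.$$

The same estimate at $j=m$ gives $\|Q_m\|_2\ge u_m(\frac23-e^{-2M})>e^M/2$, a contradiction. Thus $\sinh\theta<4m\xi$, and

$$\cosh\theta-1=\sinh\theta\tanh\frac\theta2\le4\xi\Big(\frac M\theta+1\Big)\min\Big\{\frac\theta2,1\Big\}\le4M\xi.\qquad∎$$

### C. A Common Estimate for Both Algorithms

Consider any sequence that satisfies (8) for $2\le k\le K$. Write

$$\Delta_k=F_k-\phi^*,\qquad S_k=W_{k+1}-W_{k-1},\qquad a_k=\|H_k-G_{k-1}^\top\|.$$

Note that $Z_k-Z_{k-1}^\top=S_kW_k^\top$, that $f_k(Z_{k-1}^\top)=f_{k-1}(Z_{k-1})$, and that $\nabla f_k(Z_{k-1}^\top)=G_{k-1}^\top$.

For $\zeta\ge0$, we call step $k$ *$\zeta$-accurate* if

$$f_k(Z_k)-f_{k-1}(Z_{k-1})\le\langle H_k,S_kW_k^\top\rangle-\frac{a_k^2}{4L}+L\zeta^2, \tag{15}$$

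$$\|G_k-G_{k-1}^\top\|\le\tfrac32a_k+L\zeta. \tag{16}$$

**Lemma 2:** A $\zeta$-accurate step satisfies

$$\Delta_k\le\Delta_{k-1}-\frac\gamma{2k}\|S_k\|^2-\frac{a_k^2}{4L}+L\zeta^2. \tag{17}$$

*Proof:* Equation (8) says that $\gamma(W_{k+1}-W_k)=-H_kW_k-\tau_kS_k$, with $\tau_k$ as in (7). The penalty term therefore changes by

$$\gamma\langle W_{k+1}-W_k,S_k\rangle-\frac\gamma2\|S_k\|^2=-\langle H_k,S_kW_k^\top\rangle-\frac\gamma{2k}\|S_k\|^2.$$

Adding (15) gives (17). ∎

Let $P_1=I$ and $P_k=T(A_k)\cdots T(A_2)$. By (8),

$$\mathbf W_k\equiv\binom{(k+1)W_{k+1}}{kW_k}=P_k\mathbf W_1,\qquad\mathbf W_1=\binom{2Y_0}{X_0}. \tag{18}$$

If $F_k\le c$, then $\|\mathbf W_k\|\le(k+1)\sqrt{2R}$.

**Lemma 3:** Suppose that steps $2,\dots,K$ are $\zeta$-accurate, where either $\zeta=0$, or $\zeta=RK^{-3/4}$ and $LR\le\gamma$. Suppose also that for some number $\sigma>0$ and all $1\le k\le K$,

$$F_k\le c,\qquad\|P_k\|_2\le\Gamma\equiv(K+1)\sqrt{2R}/\sigma.$$

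Then (9) holds, with $d=1$ if all $H_k$ are symmetric and $d=n$ otherwise.

*Proof:* Let $M=2d\log(8K\sqrt R/\sigma)$. Since $\Gamma\ge\|P_1\|_2=1$, we have $M\ge2d\log(e\Gamma)\ge2$.

If $K/\kappa<M^4$, the claim follows from $\Delta_K\le c-\phi^*\le\gamma R$. Otherwise, let $w=\lceil(K/\kappa)^{1/4}\rceil$. Then

$$M\le w\le\tfrac32(K/\kappa)^{1/4}\le\sqrt K\le K-1.$$

*Step 1: dual infeasibility.* Since $\det P_k=1$, we have $\|P_k^{-1}\|_2\le\Gamma^{2n-1}$. If all $H_k$ are symmetric, then $P_k^{-1}=J^{-1}P_k^\top J$, so $\|P_k^{-1}\|_2\le\Gamma$. In both cases, every product of consecutive transfer matrices satisfies

$$\|P_jP_i^{-1}\|_2\le\Gamma^{2d}\le e^M/2.$$

For each $k\in\{2,\dots,K\}$, choose a set $I_k\subseteq\{2,\dots,K\}$ of $w$ consecutive indices that contains $k$. For $j\in I_k$, compare $H_j$ with $H_k$ if $j-k$ is even, and with $H_k^\top$ if it is odd. For $j\ne k$, the distance is at most

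$$a_j+a_k+\sum_{i=\min(j,k)}^{\max(j,k)-1}\|G_i-G_{i-1}^\top\|\le\frac52\sum_{i\in I_k}a_i+wL\zeta,$$

by (16). Let $\varepsilon_k=[\|A_k\|_2-1]_+$. Lemma 1, applied on $I_k$, gives

$$\gamma\varepsilon_k\le\frac{\gamma M^2}{w^2}+10M\sum_{i\in I_k}a_i+4MwL\zeta. \tag{19}$$

*Step 2: the optimality gap.* Let $Z_k^*$ be $Z^*$ for even $k$ and its transpose for odd $k$. Let $\nu_k=\|W_k\|^2$ and $N_k=(\nu_k+\nu_{k+1})/2$. Convexity of $f_k$ gives

$$\Delta_k\le\langle G_k-\gamma I,Z_k-Z_k^*\rangle+\gamma N_k-\gamma\|Z^*\|_*.$$

Substitute $G_k-\gamma I=-\gamma A_k+(G_k-H_k)$, and use the three bounds

$$\langle A_k,Z_k^*\rangle-\|Z^*\|_*\le R\varepsilon_k,\qquad\|Z_k-Z_k^*\|\le2R,\qquad\|G_k-H_k\|\le\tfrac52a_k+L\zeta.$$

This yields

$$\Delta_k\le\gamma\big(N_k-\langle A_k,Z_k\rangle\big)+\gamma R\varepsilon_k+5Ra_k+2RL\zeta. \tag{20}$$

Taking the inner product of (8) with $W_{k+1}$ gives

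$$2k\langle A_k,Z_k\rangle=(k+1)\nu_{k+1}+\frac{k-1}2\big(\nu_{k+1}+\nu_{k-1}-\|S_k\|^2\big).$$

With $q_k=\frac12\big((k+1)\nu_{k+1}-k\nu_k\big)$, this can be written as

$$2k\big(N_k-\langle A_k,Z_k\rangle\big)=\frac{k-1}2\|S_k\|^2-(q_k-q_{k-1}).$$

Now add $k(k-1)$ times (17) to $2k$ times (20). The terms in $\|S_k\|^2$ cancel. Since $k^2/2\le k(k-1)\le k^2$, the quantity $\mathcal E_k=k(k+1)\Delta_k+\gamma q_k$ satisfies

$$\mathcal E_k-\mathcal E_{k-1}\le-\frac{k^2a_k^2}{8L}+2\gamma Rk\varepsilon_k+10Rka_k+4RLk\zeta+Lk^2\zeta^2. \tag{21}$$

*Step 3: summation.* Insert (19) into (21) and sum over $2\le k\le K$. If $i\in I_k$, then $|k-i|<w$, so $\sum_{k:\,i\in I_k}k\le2w(i+w)$. The terms that contain $a_i$ therefore add up to at most

$$50RMw(i+w)a_i-\frac{i^2a_i^2}{8L}\le5000\,LR^2M^2w^2\Big(1+\frac wi\Big)^2.$$

Moreover, $\sum_{i=2}^K(1+w/i)^2\le2K+2w^2\le4K$. The boundary terms satisfy $\mathcal E_1\le4\gamma R$ and $q_K\ge-KR$. Dividing by $K(K+1)$, we obtain

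$$\Delta_K\le\frac{2\gamma R}K+\frac{\gamma RM^2}{w^2}+\frac{CLR^2M^2w^2}K+6LRMw\zeta+LK\zeta^2.$$

By the choice of $w$ and the inequality $LR\le\kappa\gamma$, the first three terms are at most $C\gamma RM^2\sqrt{\kappa/K}$. The last two either vanish or sum to at most $(9M+1)\gamma R/\sqrt K$. This proves (9). ∎

### D. Proof of Theorem 1

A convex $L$-smooth function satisfies [23, Th. 2.1.5]

$$f(Z')\ge f(Z)+\langle\nabla f(Z),Z'-Z\rangle+\frac1{2L}\|\nabla f(Z')-\nabla f(Z)\|^2.$$

Apply this to $f_k$ with $Z=Z_k$ and $Z'=Z_{k-1}^\top$. Since $H_k=G_k$, it gives (15) with $\zeta=0$, and (16) is immediate. By Lemma 2, $F_k$ is nonincreasing, so $F_k\le c$.

The $2n$th singular value of $\mathbf W_1$ is at least $\sigma$. Hence (18) gives $\sigma\|P_k\|_2\le\|\mathbf W_k\|\le(K+1)\sqrt{2R}$ for $k\le K$. If $f$ is symmetrized, every $H_k$ is symmetric. Lemma 3 completes the proof. ∎

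### E. Proof of Theorem 2

By the rank condition, there are unit vectors $u,v$ such that $X_0^\top u$ and $Y_0^\top v$ are linearly dependent. If $X_0=Y_0$, take $u=v$. Let

$$f(Z)=\gamma\operatorname{tr}Z+\gamma\psi(u^\top Zv),$$

where $\psi$ will be convex and bounded below, with $\psi'$ Lipschitz and $\psi'(0)<-1$.

Then $\phi(Z)=\gamma\|Z\|_*+\gamma\psi(u^\top Zv)$ is coercive. It has a minimizer that is a multiple of $uv^\top$, so $\min F=\phi^*$. Also $\phi^*<\gamma\psi(0)$. If $u=v$, the loss is symmetrized, the solutions of (1) are positive multiples of $uu^\top$ in a bounded set, and the gradient there is $\gamma(I-uu^\top)$. Proposition 1 then applies.

Put $y_k=kW_k^\top u$ for odd $k$, and $y_k=kW_k^\top v$ for even $k$. By (8),

$$y_{k+1}+2\psi'(z_k)y_k+y_{k-1}=0,\qquad z_k=\frac{\langle y_k,y_{k+1}\rangle}{k(k+1)}. \tag{22}$$

All $y_k$ lie on a line containing $y_1$ and $y_2$, so we treat them as scalars. The left side of (22) is strictly increasing in $y_{k+1}$, so (22) determines the sequence. Since $F_k$ is nonincreasing and $F_k\ge\gamma\psi(z_k)$, it suffices to choose $\psi$ such that $z_k\to0$.

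If $y_1=y_2=0$, take $\psi(z)=z^2/2-2z$. Otherwise, let $t=2$ if $y_2\ne0$, and $t=3$ if $y_2=0$. In the latter case $y_3=-y_1$. Thus $y_t\neq0$, and $y_{t-1}$ and $y_t$ do not depend on $\psi$.

Choose $\mu\in(0,1)$ with $1/\mu\ge y_{t-1}/y_t$, and prescribe $y_k=\mu^{k-t}y_t$ for $k\ge t$. Then $z_t>z_{t+1}>\cdots>0$ and $z_k\to0$. Equation (22) holds if

$$\psi'(z)=-\frac12\Big(\mu+\frac1\mu\Big)\ \text{ for } z\le z_{t+1},\qquad\psi'(z_t)=-\frac12\Big(\mu+\frac{y_{t-1}}{y_t}\Big).$$

Interpolate $\psi'$ linearly on $[z_{t+1},z_t]$, and continue it with slope one beyond $z_t$. The resulting $\psi$ has all the required properties. ∎

### F. Proof of Theorem 3

*The instance.* The function in braces in (11) is $\frac12$-strongly concave in $p$. Hence $f$ is convex and smooth, with constant at most twice the squared Frobenius norm of the coefficient matrix of $(\ell_j)$. This is at most $12n^3$. If $p$ is the maximizer, $\nabla f$ is diagonal, with entries

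$$g_i=\sum_{j<i}p_j-2np_i\in[-2n,1].$$

Since $f\ge\operatorname{tr}Z-4n-\frac14$, the solution set of (1) is nonempty and bounded. Since $g_i<2$, Proposition 1 applies. Also $\phi^*\le f(2I)\le-2n$.

Let $\theta=1/(12n)$ and $j\ge1$, and suppose that $|z_i|\le\theta$ for all $i\ge j$. Then $|\ell_i+i|\le\frac14$ for $i\ge j$, so $\ell_i\le\ell_j-\frac12$ for $i>j$. On the other hand, $p_i>0$ implies $\ell_i-p_i/2\ge\ell_j-p_j/2$, and hence $\ell_i>\ell_j-\frac12$. Thus $p_i=0$ for $i>j$, and we have shown that

$$|z_i|\le\theta\ \text{ for all } i\ge j\quad\Longrightarrow\quad g_i=1\ \text{ for all } i>j. \tag{23}$$

Moreover, $|z_n|\le\theta$ implies $F\ge f\ge\ell_n-\frac14\ge-n-\frac12$, and so $F-\phi^*\ge n-\frac12$. It remains to show that $z_n$ stays small.

*The iterates.* Let $x_k^i$ be row $i$ of $W_k$. With $g$ evaluated at $Z_k$, the optimality condition of (3) is

$$(1+\tau_k)x_{k+1}^i=(1-g_i)x_k^i+\tau_kx_{k-1}^i.$$

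The hypothesis implies $1+\tau_k>\frac12$. Let $\Lambda=4n+3$ and $\alpha=\log_\Lambda(1/\beta)$, and define

$$h_k^i=\log_\Lambda\frac{\sqrt\theta}{\max\{\|x_k^i\|,\|x_{k+1}^i\|\}}\in(-\infty,\infty].$$

The start and the recurrence give the following facts.

- Initially, $h_1^i\ge2$.
- In every step, $h_k^i\ge h_{k-1}^i-1$.
- If $h_k^i\ge0$, then $|(Z_k)_{ii}|\le\theta$.
- If $g_i=1$ in steps $k+1$ and $k+2$, then $h_{k+2}^i\ge h_k^i+\alpha$.

Set $k_1=1$, $D_1=2$, and

$$k_{j+1}=k_j+2\lfloor D_j/2\rfloor,\qquad D_{j+1}=D_j+\alpha\lfloor D_j/2\rfloor.$$

We claim that $h^i_{k_j}\ge D_j$ for all $i\ge j$. This is true for $j=1$. If it is true for $j$, then $h_k^i\ge0$ for $i\ge j$ and $k_j\le k\le k_{j+1}$. By (23), $g_i=1$ for $i>j$ in steps $k_j+1,\dots,k_{j+1}$. The claim for $j+1$ follows.

In particular, $h_k^n\ge0$ for all $k\le k_{n+1}$. As $\lfloor D_j/2\rfloor\ge D_j/4$, we have $k_{n+1}\ge D_n/2\ge(1+\alpha/4)^{n-1}$. ∎

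### G. Proof of Theorem 4

All $G_k$ and $H_k$ are symmetric. Let $\zeta=0$ in part 1, and $\zeta=RK^{-3/4}$ in part 2.

**Lemma 4:** If $F_{k-1}\le c$, then step $k$ of Algorithm 2 is $\zeta$-accurate.

*Proof:* Define the errors

$$e_1=\frac{\hat G_k-G_{k-1}}L,\qquad e_2=\mathcal S_k(\hat G_k)\diamond W_k-\operatorname{sym}\big(\mathcal S_k(\hat G_k)W_k^\top\big).$$

We first show that $\|e_1\|+\|e_2\|\le\zeta$. For the full product, both errors vanish.

For the $b$-column product, suppose that $\|X\|\|Y\|\le8R$. Then $\bar t=\operatorname{sym}(XY^\top)$ is a convex combination of $t_0,\dots,t_r$. For any matrix $e$, the corresponding average of $\|e+t_j-\bar t\|^2$ is at most $\|e\|^2+(8R)^2$. The greedy choice does at least as well as this average. Hence

$$\|X\diamond Y-\operatorname{sym}(XY^\top)\|\le\frac{8R}{\sqrt b}\le\frac\zeta2.$$

This applies to the pair $(W_{k-1},W_k)$. It gives $\|e_1\|\le\zeta/2$ and $\|W_{k-1}\diamond W_k\|\le2R$.

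Optimality of $Z^*$ for (4) gives $\|I-\nabla f(Z^*)/\gamma\|_2\le1$. Therefore $\|I-\hat G_k/\gamma\|_2\le1+3LR/\gamma\le\frac{11}8$. Since $\eta_k\gamma\le2$,

$$\|\mathcal S_k(\hat G_k)\|\,\|W_k\|\le2\Big(\|W_{k-1}\|\|W_k\|+\frac{11}8\|W_k\|^2\Big)\le8R.$$

Thus $\|e_2\|\le\zeta/2$ as well.

Next, consider the map $\mathcal Q(B)=\eta_kL\operatorname{sym}(BW_kW_k^\top)$ on symmetric matrices. It is self-adjoint, with eigenvalues between $0$ and $\eta_kL\|W_k\|_2^2\le4LR/\gamma\le\frac12$. Let $E=(H_k-G_{k-1})/L$, so that $a_k=L\|E\|$, and let $\delta=\operatorname{sym}(S_kW_k^\top)$. From (12) and the definition of $H_k$,

$$\delta=(E-e_1)-e_2-\mathcal Q(E-e_1).$$

Consequently,

$$\|\delta-E\|=\|\mathcal QE+(I-\mathcal Q)e_1+e_2\|\le\tfrac12\|E\|+\zeta.$$

As $f$ is symmetrized, $\|G_k-G_{k-1}\|\le L\|\delta\|$, which gives (16). Finally, smoothness gives

$$f(Z_k)-f(Z_{k-1})-\langle H_k,\delta\rangle\le\frac L2\big(\|\delta-E\|^2-\|E\|^2\big)\le-\frac L4\|E\|^2+L\zeta^2,$$

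which is (15). ∎

By Lemmas 2 and 4 and induction, every step is $\zeta$-accurate and $F_k\le F_1+(k-1)L\zeta^2\le c$ for $k\le K$. Part 1 now follows as in the proof of Theorem 1.

For part 2, we must bound $\|P_k\|_2$, although $P_k$ depends on the random start. We use a description-length argument of the kind introduced for adaptive data analysis in [22].

A run selects $m=2b(K-1)\le r/2$ indices in total. Fix a string $\iota\in\{0,\dots,r\}^m$, and consider the run that uses $\iota$ in place of the greedy choices. Given the matrices $H_k$, the columns evolve separately. By induction, the matrices $H_k$ of this run, and hence its products $P_k^\iota$, depend only on the initial columns listed in $\iota$.

Condition on those columns, and let $v$ be a leading unit right singular vector of $P_k^\iota$. At least $r/2$ columns of $\mathbf W_1$ are not listed. Their inner products with $v$ are independent centered Gaussians with variance at least $s^2$. Each has modulus at most $\sigma\equiv s/(r+1)^2$ with probability at most $(r+1)^{-2}$. Since $\|P_k^\iota x\|\ge\|P_k^\iota\|_2\,|v^\top x|$ for every $x$,

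$$\Pr\big\{\|P_k^\iota\mathbf W_1\|<\sigma\|P_k^\iota\|_2\big\}\le(r+1)^{-r}.$$

The union of these events over all $\iota$ and all $1\le k\le K$ has probability at most $K(r+1)^{-r/2}\le2^{-r}$. Outside this union, the string actually selected satisfies

$$\sigma\|P_k\|_2\le\|\mathbf W_k\|\le(K+1)\sqrt{2R}\qquad(1\le k\le K).$$

Lemma 3 now gives (9). ∎
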